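# First-derivative smoothing in monotone response models with several covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pal & Banerjee (2008) estimate a monotone regression function of one covariate by least squares with a penalty on the squared first derivative. With $d\ge2$ covariates the unconstrained version of this problem is degenerate, because the data can be interpolated at arbitrarily small cost. We show that coordinatewise monotonicity repairs it. A constrained minimizer exists in every dimension, and the constraint binds at every observation with a nonzero residual.

Suppose that the response follows a one-parameter exponential family, the covariate has a positive Lipschitz density on a cube, and the regression function is twice continuously differentiable with strictly positive partial derivatives. For $d=2,3$ and smoothing parameters $n^{-1/d+\epsilon}\le\lambda\le Cn^{-2/(d+4)}$, we prove asymptotic normality at each interior point, with a Bessel equivalent kernel. The upper end of this range gives the optimal rate $n^{-2/(d+4)}$. For $d=2$ the limiting variance is free of the covariate density, so undersmoothing yields confidence intervals without nuisance parameters. For $d\ge5$ and a non-harmonic regression function, no $\lambda$ attains that rate in $L_1$. The limit law for $d=4$ is left open.

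*Key words:* monotone response models, Dirichlet penalty, equivalent kernel, confidence interval

## 1 Introduction

A response often increases with several covariates at once. The chance of toxicity grows with the dose of each drug in a combination, and disease counts grow with each of several exposures. In such problems one wants an estimate that respects the ordering and also benefits from smoothing.

We consider independent copies $(Z_i,X_i)$, $1\le i\le n$, of a pair $(Z,X)$ with $Z$ in $D=(0,1)^d$. Given $Z=z$, the response has density $\exp[\psi(z)T(x)-B(\psi(z))]$ with respect to a fixed measure. Here $\psi$ takes values in the interior of the natural parameter space, and $B''>0$. The regression function is
$$m(z)=E[T(X)\mid Z=z]=B'(\psi(z)).$$
We assume it is *monotone*, meaning nondecreasing in each coordinate. Gaussian, binary and Poisson regression are examples. Writing $T_i=T(X_i)$, we study the monotone minimizer $\hat m$ of
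$$J(\phi)=\frac1n\sum_{i=1}^n[T_i-\phi(Z_i)]^2+\lambda\int_D|\nabla\phi|^2. \tag{1}$$

For $d=1$ this estimator goes back to Tantiyaswasdikul & Woodroofe (1994). Pal & Woodroofe (2007) proved its asymptotic normality. Pal & Banerjee (2008) treated exponential families, and used a quantile transformation to remove the covariate density from the limit. In that theory the constraint has no first-order effect, and the limit is that of the unconstrained spline.

For $d\ge2$ there is no unconstrained spline. Narrow spikes of negligible energy fit all the data, so the infimum of (1) over smooth functions is zero. The usual remedies are to penalize derivatives of order above $d/2$, or to discretize. Green et al. (2021) discuss this degeneracy and obtain optimal risk bounds for a graph version when $d\le3$. Beran & Dümbgen (2010) add a light penalty to bivariate monotone least squares on a grid.

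Multivariate monotone estimation has mostly followed other routes. Han et al. (2019) give risk bounds for unpenalized least squares. Block estimators converge at rate $n^{-1/(d+2)}$ to nonstandard limits when the partial derivatives are positive (Han & Zhang, 2020), and they admit pivotal intervals (Deng et al., 2021). Under more smoothness one can isotonize a kernel estimator and inherit its faster rate and its limit law (Westling et al., 2020).

We ask whether monotonicity by itself turns (1) into a good estimator. For smooth, strictly increasing regression functions, we show that it does when $d=2$ or $3$: the minimizer is asymptotically normal at the optimal rate, $n^{-1/3}$ or $n^{-2/7}$. For $d\ge5$ it remains consistent, but it misses the optimal $L_1$ rate whenever $m$ is not harmonic. We know of no earlier distribution theory for (1) with $d\ge2$.

Several ideas come from analysis. That a monotonicity condition can replace a failing Sobolev embedding goes back to Lebesgue (1907). We use harmonic approximation as in partial regularity theory (Anzellotti & Giaquinta, 1988), the truncation estimates of Bénilan et al. (1995), and the hole-filling device of Widman (1971). Bounding a variance through the effect of one local change is standard in stochastic homogenization (Gloria & Otto, 2011).

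Section 2 constructs and characterizes the estimator. Section 3 gives its large sample properties and the resulting confidence intervals. The longer proofs are in the appendix. Throughout, $d\ge2$.

## 2 The Smooth Estimator

### 2.1 Existence and characterization

Let $\mathcal C$ be the cone of bounded monotone functions that are defined at every point of $D$ and belong to the Sobolev space $H^1(D)$.

**Proposition 1.** *For every $\lambda>0$, $J$ has a minimizer in $\mathcal C$. Every minimizer $\hat m$ takes values in $[\min T_i,\max T_i]$. There are finite nonnegative measures $\nu=(\nu_1,\dots,\nu_d)$ on the closure $\Gamma$ of its graph such that, for all $a,b\in C^1(\bar D)$ and $F=a+b\hat m$,*
$$\lambda\int\nabla\hat m\cdot\nabla F-\frac1n\sum_i[T_i-\hat m(Z_i)]F(Z_i)=\int_\Gamma[\nabla a(z)+t\nabla b(z)]\cdot d\nu(z,t). \tag{2}$$

*Proof.* Truncation to $[\min T_i,\max T_i]$ preserves $\mathcal C$, and lowers $J$ unless it changes nothing. A truncated minimizing sequence has a subsequence that converges weakly in $H^1$, almost everywhere, and at each $Z_i$. Its pointwise upper limit is monotone and minimizes $J$.

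Suppose that all components of $\nabla a+t\nabla b$ are nonnegative on $\Gamma$. Along a segment in the $j$th coordinate direction, the increment of $\hat m+\tau F$ is
$$\int(1+\tau b)\,d\hat m+\tau\int(\partial_ja+\hat m\,\partial_jb)\,dz_j .$$
This is nonnegative for small $\tau>0$, so the left side of (2) is nonnegative. It therefore defines a positive linear functional on the space of fields $\nabla a+t\nabla b$. This space contains $(1,\dots,1)$. By the Hahn–Banach theorem the functional extends positively to $C(\Gamma)^d$, and the extension is represented by measures. $\square$

We write $\mu$ for the projection of $\nu$ onto $\bar D$, and $|\mu|=\sum_j\mu_j$. All results below hold for any choice of minimizer.

### 2.2 Discussion of the procedure

With one covariate, $\hat m$ is a projection of the unconstrained spline (Mammen & Thomas-Agnan, 1999). Here there is nothing to project, and *the constraint binds at every observation with a nonzero residual*. Indeed, suppose that $\hat m-c\sum_jz_j$ is monotone near $Z_i$ for some $c>0$. Then small smooth local perturbations of either sign are allowed. Since the design points are almost surely distinct,
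$$-\lambda\Delta\hat m=n^{-1}[T_i-\hat m(Z_i)]\delta_{Z_i}$$
near $Z_i$. As $\hat m$ is bounded, the residual must vanish.

A heuristic explains the role of the dimension. One residual would create a slope of order $1/(n\lambda r^{d-1})$ at distance $r$. Monotonicity cuts this spike off where its slope matches that of $m$, at $r\approx(n\lambda)^{-1/(d-1)}$. This radius is below the spacing of the data when $\lambda$ exceeds $n^{-1/d}$. The value $\lambda\approx n^{-2/(d+4)}$ that balances bias and variance does so only for $d<4$.

We use the covariates on their given scale, without an empirical quantile transformation.

## 3 Large Sample Properties

The following assumptions are in force from now on.

(a) $Z$ has a Lipschitz density $f$ that is strictly positive on $\bar D$.

(b) $\psi$ is twice continuously differentiable on $\bar D$, with values in the interior of the natural parameter space, and $\partial_j\psi>0$ on $\bar D$ for every $j$.

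Fix $z_0\in D$ and put
$$U_i=T_i-m(Z_i),\qquad \sigma^2=B''(\psi(z_0)),\qquad h=\sqrt{\lambda/f(z_0)},\qquad N=nf(z_0)h^d .$$
Let $K$ be the Bessel kernel, the fundamental solution of $1-\Delta$ on $\mathbb R^d$. For $d=2,3$ it satisfies $\int K^2=1/(2^d\pi)$. The main step, proved in the appendix, is an approximation by a kernel estimator.

**Proposition 2.** *Let $d\in\{2,3\}$, and suppose that for some $\epsilon,C>0$,*
$$n^{-1/d+\epsilon}\le\lambda\le Cn^{-2/(d+4)}. \tag{3}$$
*Then*
$$\hat m(z_0)=m(z_0)+h^2\Delta m(z_0)+\frac1N\sum_{i=1}^nK\Big(\frac{Z_i-z_0}{h}\Big)U_i+o_P(N^{-1/2}).$$

**Theorem 1.** *If $d\in\{2,3\}$ and (3) holds, then*
$$\sqrt N\Big(\hat m(z_0)-m(z_0)-\frac{\lambda\,\Delta m(z_0)}{f(z_0)}\Big)\Rightarrow\mathcal N\Big(0,\frac{\sigma^2}{2^d\pi}\Big).$$

The delta method gives the corresponding result for $\hat\psi=(B')^{-1}\circ\hat m$.

**Corollary 1.** *If in addition $\lambda n^{2/(d+4)}\to0$, then $\sqrt N(\hat\psi(z_0)-\psi(z_0))\Rightarrow\mathcal N(0,1/(2^d\pi\sigma^2))$.*

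*Proof of Theorem 1.* The variables $N^{-1/2}K((Z_i-z_0)/h)U_i$ are independent and centered. By dominated convergence, their variances sum to $\sigma^2\int K^2+o(1)$. Since $K\in L_{5/2}$, their absolute moments of order $5/2$ sum to $O(N^{-1/4})$. Lyapunov's theorem and Proposition 2 give the result. $\square$

The next two theorems hold in every dimension. The first locates the set on which the constraint acts.

**Theorem 2.** *Suppose that for some $\epsilon>0$,*
$$n^{-1/d+\epsilon}\le\lambda\le n^{-\epsilon}, \tag{4}$$
*and let $D_0\subset D$ be compact. There is a constant $M$ such that the following holds with probability tending to one. Near each point of $D_0$ whose distance from every $Z_i$ exceeds $(n\lambda)^{-1/(d-1)}(\log n)^M$, the function $\hat m$ is harmonic. Uniformly over such points, $\nabla\hat m-\nabla m=o(1)$.*

The total volume of the excluded balls tends to zero.

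**Theorem 3.** *There is a constant $M$ such that, with probability tending to one and simultaneously for all $\lambda>0$:*

*(i) $\int_D(\hat m-m)^2\le(\log n)^M(\lambda+n^{-1/d})$;*

*(ii) if $\Delta m\not\equiv0$, then $\int_D|\hat m-m|\ge n^{-1/d}(\log n)^{-M}$.*

**Remark 1.** Taking $\lambda\asymp n^{-2/(d+4)}$ in Theorem 1 gives the rate $n^{-2/(d+4)}$. This is the optimal rate for twice differentiable functions, both at a point and in $L_1$ (Stone, 1980, 1982). By Theorem 3(ii), when $d\ge5$ and $\Delta m\not\equiv0$, even a data-driven $\lambda$ misses this rate in $L_1$ by a power of $n$.

**Remark 2.** For $d=2$, a bound on the mass of $\mu$ shows that the multiplier is negligible. For $d=3$ that bound exceeds the standard error by a factor $h^{-1/2}$, and we must show that the contributions of different observations cancel.

### 3.1 Construction of confidence intervals

When $d=2$ we have $N=n\lambda$, whatever the covariate density. Hence, for $n^{-1/2+\epsilon}\le\lambda=o(n^{-1/3})$, the interval
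$$\hat m(z_0)\pm z_{\alpha/2}\sqrt{\frac{B''(\hat\psi(z_0))}{4\pi n\lambda}}$$
has asymptotic coverage $1-\alpha$, where $z_{\alpha/2}$ is the upper normal quantile. So does the pivot-based set
$$\big\{\eta:\ 4\pi n\lambda(\hat m(z_0)-\eta)^2\le z_{\alpha/2}^2\,B''((B')^{-1}(\eta))\big\}.$$
Thus the freedom from nuisance parameters that Pal & Banerjee obtain by transforming the covariate is automatic in the plane. For $d=3$ the asymptotic variance is $\sigma^2\sqrt{f(z_0)}/(8\pi n\lambda^{3/2})$, so a consistent estimate of $f(z_0)$ is also needed.

## Conclusion

With several covariates, monotonicity is what makes the first-derivative spline exist. Under (a), (b) and (3), with two or three covariates, it also yields a normal limit at rates up to the optimal one. We have not determined the limit law for $d\ge4$, for $\lambda$ of order $n^{-1/d}$ or smaller, or at points where a partial derivative vanishes. Numerical solution of (1) and finite sample coverage also remain to be studied.

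## A. Appendix

### A.1 Preliminaries

We write $x\lesssim y$ if $|x|\le C(\log n)^Cy$, and $x\ll y$ if $|x|\le n^{-\gamma}y$ for some $\gamma>0$ and all large $n$. Constants are uniform in locations and radii. For a measure $\Sigma$, put $\Sigma(F)=\int F\,d\Sigma$. Balls are denoted by $B_r(y)$.

Let $\chi_r$ be a smooth radial mollifier supported in $B_r(0)$, and put $F_r=F*\chi_r$. For $r\le1$,
$$|K_r|+|\nabla K_r|\le Ck_r,\qquad k_r(y)=(r+|y|)^{1-d}e^{-|y|/2}.$$

Rescale by setting $Y_i=(Z_i-z_0)/h$ and
$$v(y)=\frac{\hat m(z_0+hy)-m(z_0)}h,\qquad g(y)=\frac{m(z_0+hy)-m(z_0)}h,\qquad u=v-g .$$
Then $c\le\partial_jg\le C$ and $|\nabla^2g|\le Ch$. The relevant scales are as follows.

| Symbol | Meaning |
|---|---|
| $q=1/(Nh)$ | weight of one observation |
| $\ell=N^{-1/d}$ | spacing of the design |
| $\rho=q^{1/(d-1)}$ | radius of a spike |
| $\kappa=N\rho^d$ | volume fraction of the spikes |
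| $s=q\sqrt N$ | order of the standard error of $u$ |

We have $\rho=h\kappa$ and $(\rho/\ell)^{d-1}=\ell/h\asymp n^{-1/d}/\lambda$. Therefore (4) gives
$$\kappa\ll1,\qquad \rho\ll\ell\ll h\ll1. \tag{5}$$
Under (3) we also have $h\le Cs$. Moreover $s^2=\kappa$ if $d=2$, and $s^2=\rho\kappa$ if $d=3$.

Let $\bar f(y)=f(z_0+hy)/f(z_0)$, extended by zero, and define
$$\Pi=N^{-1}\sum_i\delta_{Y_i},\qquad \Xi=q\sum_iU_i\delta_{Y_i},\qquad R=\Xi-u\Pi,\qquad \Lambda(F)=\int\nabla v\cdot\nabla F-R(F).$$
Up to a positive factor, $\Lambda$ is the first variation of $J$. So $\Lambda(F)\ge0$ whenever $v+\tau F$ is admissible for small $\tau>0$. After transporting $\nu$ to the new coordinates and dividing it by $\lambda h^d$, (2) becomes
$$\Lambda(a+bv)=\int(\nabla a+t\nabla b)\cdot d\nu. \tag{6}$$

**Lemma 1.** *Let $h\le1$ be any deterministic scale with $N\ge1$. With probability $1-O(1/n)$, we have $\max|T_i|\lesssim1$, every ball of radius $r$ contains $\lesssim1+Nr^d$ points, and every bounded measurable $F$ with compact support satisfies*
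$$\Big|\Pi(F)-\int F\bar f\Big|+h|\Xi(F)|\lesssim\int\Big(\operatorname*{osc}_{B_{3\ell}(y)}F+\ell|F(y)|\Big)dy. \tag{7}$$

*Proof.* The $U_i$ are uniformly subexponential, so the first two claims follow from exponential bounds and a union bound.

Let $\Sigma$ be $\Pi-\bar f\,dy$ or $h\Xi$, and put $V=K_\ell*\Sigma$. At a fixed point, $V$ and $\nabla V$ are centered sums. Their terms have size $\lesssim\ell^{1-d}/N=\ell$, and their variance is at most $CN^{-1}\int k_\ell^2\lesssim\ell^2$. Bernstein's inequality on a net of polynomial size gives $|V|+|\nabla V|\lesssim\ell$ everywhere.

Now $\Sigma(F_\ell*\chi_\ell)=\int(\nabla F_\ell\cdot\nabla V+F_\ell V)$, and $\ell|\nabla F_\ell(y)|\le C\operatorname{osc}_{B_\ell(y)}F$. Also $|F-F_\ell*\chi_\ell|(x)\le\operatorname{osc}_{B_{3\ell}(y)}F$ for every $y\in B_\ell(x)$. Averaging over such $y$ and using the counting bound proves (7). $\square$

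Call $F$ *tame on $B_r$* if it vanishes outside $B_r$ and $F(y)+\sum_jy_j$ is monotone. Then $|F|\le2r$, and with $\mathbf 1=(1,\dots,1)$,
$$\operatorname*{osc}_{B_{3\ell}(y)}F\le F(y+3\ell\mathbf1)-F(y-3\ell\mathbf1)+C\ell .$$
The two translates cancel on integration. Hence, for $r\ge\ell$,
$$\int\operatorname*{osc}_{B_{3\ell}(y)}F\,dy\le C\ell r^d,\qquad \Xi(F)\lesssim(\ell/h)(1+r)r^d. \tag{8}$$

### A.2 Proof of Theorem 3

In this subsection we use the original coordinates, and Lemma 1 with $h=1$. Let $e=\hat m-m$, extended by zero. The cancellation behind (8) applies to $e$ outside a boundary layer of width $C\ell$, and $|e|\lesssim1$. For a fixed smooth $a$ and $F\in\{e,e^2,a,ae\}$, we obtain
$$\Big|\frac1n\sum_iF(Z_i)-\int Ff\Big|+\Big|\frac1n\sum_iU_iF(Z_i)\Big|\lesssim n^{-1/d}. \tag{9}$$
Taking $F=e$ in (2) gives
$$\frac1n\sum_ie(Z_i)^2+\lambda\int\nabla\hat m\cdot\nabla e+\int\nabla m\cdot d\mu=\frac1n\sum_iU_ie(Z_i). \tag{10}$$
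Since $\nabla\hat m\cdot\nabla e\ge-|\nabla m|^2/4$, it follows that
$$\int e^2+|\mu|(\bar D)\lesssim\lambda+n^{-1/d}. \tag{11}$$
This proves (i).

For (ii), we may assume $\|e\|_1\le n^{-1/d}$, so that $\|e\|_2\ll1$. Integration by parts and the trace inequality $\|e\|_{L_2(\partial D)}^2\le C\|e\|_2\|e\|_{H^1}$ give
$$2\Big|\int\nabla m\cdot\nabla e\Big|\le\|\nabla e\|_2^2+\delta_n,\qquad\delta_n\ll1 .$$
By (10), $|\mu|(\bar D)\lesssim n^{-1/d}+\lambda\delta_n$. Choose $a\in C_c^\infty(D)$ with $\int a\,\Delta m=1$. Then $\int\nabla\hat m\cdot\nabla a=-1+o(1)$, so (2) and (9) force $\lambda\lesssim n^{-1/d}$.

Let $r=n^{-1/d}(\log n)^{-M_1}$. All but $o_P(n)$ design points have no neighbor within $2r$. At each such point, add $c\operatorname{sign}(U_i)(r-|z-Z_i|)_+$ to $m$. For small $c$ the result is monotone. With probability tending to one, the loss falls by at least $c'r$. The penalty rises by at most $C\lambda nr^d$, which is $o(r)$ if $M_1$ is large. On the other hand,
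$$J(\hat m)-J(m)\ge-\frac2n\sum_iU_ie(Z_i)-\lambda\delta_n .$$
Hence $r\lesssim n^{-1}\sum_i|e(Z_i)|$.

Let $t=r(\log n)^{-M_2}$. Only $\lesssim nt$ points lie within $t$ of $\partial D$. At all the others, monotonicity gives
$$|e(Z_i)|\le Ct+t^{-d}\int_{Z_i+[-t,t]^d}|e| .$$
These cubes overlap $\lesssim1$ times, so $r\lesssim t+\|e\|_1/(nt^d)$. Taking $M_2$ large proves (ii). $\square$

### A.3 Proof of Theorem 2

Return to the rescaled coordinates. For a large constant $M$, put
$$\rho_i=(\log n)^M[q(|U_i|+h)]^{1/(d-1)} .$$
Fix a deterministic $\bar\rho$ with $\rho\le\bar\rho\lesssim\rho$ that bounds every $\rho_i$ on the event of Lemma 1. Since $h\rho=(n\lambda)^{-1/(d-1)}$, Theorem 2 follows from part (iii) of the next lemma.

**Lemma 2.** *Assume (4). With probability tending to one, uniformly over $y$ with $z_0+hy\in D_0$:*

*(i) $u(y)\ll1$.*

*(ii) For $\bar\rho\le r\le1$, $\ \operatorname{osc}_{B_r(y)}v\le Cr$ and $\int_{B_r(y)}|\nabla v|^2+|\mu|(B_r(y))\le Cr^d$.*

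*(iii) If $|y-Y_i|>\rho_i$ for all $i$, then near $y$ we have $\mu=0$, $v\in C^1$ and $-\Delta v=R$. Moreover $\nabla v(y)=\nabla g(y)+o(1)$.*

*Proof.* Enlarge $D_0$ slightly and center all balls at $y$. Given Lemma 1 and (11), the argument is deterministic. It uses two facts.

First, let $w+C\sum_jy_j$ be monotone, $k\in\{1,2\}$ and $\delta\le1$. A large value of $|w|$ persists on an adjacent cube, so
$$\int_{B_r}|w|^k\le\delta r^{d+k}\quad\Longrightarrow\quad\sup_{B_{3r/4}}|w|\le C\delta^{1/(d+k)}r. \tag{12}$$

Second, let $\eta$ be a cutoff equal to $1$ on $B_{r/2}$ and supported in $B_{2r/3}$, with $|\nabla\eta|\le C/r$. For $p\in C^2$ and $w=v-p$, testing (6) with $\eta^2w$ gives
$$\int|\nabla(\eta w)|^2+\int\eta^2\nabla p\cdot d\mu=\int w^2|\nabla\eta|^2+\int(t-p)\nabla\eta^2\cdot d\nu+\int\eta^2w\,\Delta p+R(\eta^2w). \tag{13}$$
If $|\nabla p|\le C$ and $|w|\le Cr$ on $B_{3r/4}$, then $\eta w$ and $\eta^2w$ are bounded multiples of tame functions.

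*Step 1: scales above one.* Put $\delta(r)=r^{-d-2}\big[\int_{B_r}u^2+|\mu|(B_r)\big]$. By (11), $\delta(c/h)\ll1$. Apply (13) with $p=g$. Bound $\Xi(\eta^2u)$ by (8), and use (7) to replace $\Pi(\eta^2u^2)$ by $\int\eta^2u^2\bar f$, with error $\lesssim\ell r^{d+2}$. For $r\ge1$ and $\delta(r)\le1$, (12) then gives
$$\delta(r/2)\le C\big[r^{-2}+\delta(r)^{1/(d+2)}\big]\delta(r)+\epsilon_n,\qquad\epsilon_n\lesssim\ell/h+h\ll1 .$$
So $\delta(r)\ll1$ persists as $r$ is halved down to a large constant. This proves (i), and also $|\mu|(B_1)\ll1$.

*Step 2: scales below one.* Let $\omega(r)=r^{-d}\sup|R(F)|$, the supremum being over $F$ tame on $B_r$. By (8) and (i), $\omega(r)\ll1$ for $\ell\le r\le1$. For $r<\ell$, use $\omega(r)\le2r^{1-d}|R|(B_r)$. The ball $B_\ell$ contains $\lesssim1$ atoms, of sizes at most $q(|U_i|+h)$.

Fix $\tau\in(0,1/2)$. For $M$ large, it follows that $\sum_{j\ge0}\omega(\tau^j)=o(1)$ when $y$ is as in (iii). For every $y$, the same holds for the sum restricted to $\tau^j\ge\bar\rho$.

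Let $p$ be affine, with $\nabla p$ within a small fixed distance of $\nabla g(y)$. Put
$$\alpha=r^{-d}|\mu|(B_r),\qquad\beta=r^{-d-1}\int_{B_r}|v-p| .$$
If $\beta\le1$, then (12) and (13) give
$$r^{-d}\Big[\int_{B_{r/2}}|\nabla(v-p)|^2+|\mu|(B_{r/2})\Big]\le C\beta^{1/(d+1)}(\alpha+\beta)+C\omega(r). \tag{14}$$

By (6), $|\int\nabla v\cdot\nabla a|\le C(\alpha+\omega)r^d\|\nabla a\|_\infty$ for $a\in C_c^1(B_r)$. Thus, on $B_r$, $\Delta v$ is the divergence of a vector measure of mass at most $C(\alpha+\omega)r^d$. The Newtonian potential of this divergence has $L_1(B_r)$ norm at most $C(\alpha+\omega)r^{d+1}$. Removing it from $v$ leaves a harmonic function. Let $\hat p$ be the tangent plane of that function at $y$, and define $\hat\alpha,\hat\beta$ using $\hat p$ and the radius $\tau r$. Interior estimates for harmonic functions give
$$|\nabla\hat p-\nabla p|\le C(\alpha+\beta+\omega),\qquad\hat\beta\le C\tau\beta+C_\tau(\alpha+\omega).$$

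Choose $\tau$ with $C\tau\le1/4$, and set $E=\beta+4C_\tau\alpha$. Together with (14), this gives $\hat E\le E/2+C\omega(r)$ whenever $E$ is below a fixed constant. Start at $r=1$ with the tangent plane of $g$, where $E\ll1$. By induction, over the scales described above, the values of $E$ sum to $o(1)$ and the slopes stay within $o(1)$ of $\nabla g(y)$. Now (12), (14) and a covering give (ii).

For $y$ as in (iii), the iteration continues indefinitely and $E\to0$. So $|\mu|$ has zero density at every point of an open set, and vanishes there. By (6), $-\Delta v=R$ on that set. Hence $v$ equals a $C^1$ function almost everywhere, and by monotonicity everywhere. Its gradient at $y$ is the limit of the slopes. $\square$

### A.4 Proof of Proposition 2: reduction, and the case $d=2$

Let $S=(\log n)^3$ and $|y|\le S$. Let $G=G_y$ be $K_\rho(\cdot-y)$, cut off smoothly at distance $(\log n)^2$ from $y$. Errors caused by this cutoff are smaller than every power of $n$. Put $k=k_\rho(\cdot-y)$, restricted to a unit neighborhood of the support of $G$. Summing over dyadic shells shows that, for a positive measure $\Sigma$,
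$$\Sigma(B_r)\lesssim x_0+x_1r^d\ \text{ for all balls with } r\le1\quad\Longrightarrow\quad\Sigma(k)\lesssim x_0\rho^{1-d}+x_1. \tag{15}$$
In particular $\Pi(k)\lesssim1$. Lemma 2 gives $|\mu|(B_r)\lesssim\rho^d+\kappa r^d$, so $|\mu|(k)\lesssim\kappa$.

Test (6) with $G$. We have $\int(\nabla u\cdot\nabla G+uG)=u_\rho(y)$ up to the cutoff error, and $u_\rho(y)-u(y)\lesssim\rho$ by Lemma 2(ii).

By the same lemma, the oscillation of $uG$ on $B_{3\ell}(x)$ is at most $C\ell k(x)$ if $|x-y|\ge6\ell$. Otherwise it is at most $C\rho^{1-d}\sup|u|$, with the supremum taken near $y$. Thus (7) and $|\bar f-1|\lesssim h$ give
$$\Pi(uG)-\int uG\lesssim\ell+h\sup|u|\ll h .$$
Consequently, uniformly in $|y|\le S$,
$$u(y)=\Xi(G_y)+\int G_y\,\Delta g+\int\nabla G_y\cdot d\mu+o(h). \tag{16}$$

At $y=0$, the second term is $h\Delta m(z_0)+o(h)$. The first is $\Xi(K)+o_P(s)$, because $G_0\to K$ in $L_2$. Since $hs=N^{-1/2}$ and $h\le Cs$, it remains to prove
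$$\int\nabla G_0\cdot d\mu=o_P(s). \tag{17}$$
For $d=2$ the left side is $\lesssim\kappa=s^2\ll s$, and the proof is complete.

### A.5 The case $d=3$: a stationary model

We first prove (17) for a stationary version of the problem, whose objects are marked with primes.

Let $\mathbb T$ be the torus $[-2S,2S)^3$, and put $\xi=\nabla m(z_0)$. Take a Poisson process $(Y_i')$ of intensity $N$ on $\mathbb T$, with independent marks $T_i'$ distributed as $T(X)$ given $Z=z_0$. Put $U_i'=T_i'-m(z_0)$ and $\Xi'=q\sum_iU_i'\delta_{Y_i'}$. Let $u'$ minimize
$$\int_{\mathbb T}(|\nabla u'|^2+u'^2)-2\Xi'(u')$$
among periodic $H^1$ functions for which $v'=\xi\cdot y+u'$ is monotone. Such functions have oscillation at most $CS$, so a minimizer exists as in Proposition 1. By strict convexity it is unique almost everywhere.

The preceding results carry over with $R'=\Xi'-u'\,dy$:

* The proof of Proposition 1 gives a multiplier for the test functions $a+bu'$, with $a,b$ periodic. The strictly positive field now comes from $a=0$, $b=-1$.
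* Lemma 1 holds with the periodized kernel. It survives the addition of one point with mark $\lesssim1$, which changes $V$ and $\nabla V$ by $\lesssim\ell$.
* Testing with $u'$ gives $\|u'\|_{H^1}^2+\xi\cdot\mu'(\mathbb T)=\Xi'(u')\lesssim(\ell/h)(1+\|u'\|_1)$. The left side is therefore $\ll1$, which replaces Step 1 of Lemma 2. In Step 2, the density $u'$ adds only $Cr\sup|u'|$ to $\omega(r)$.

Thus Lemma 2 and (16) hold for $u'$ with probability $1-O(1/n)$.

*Localization.* Let $\ell_1=\sqrt{\rho\ell}$, so that $N\ell_1^3=\sqrt\kappa\ll1$. For a Poisson process of intensity at most $2N$ on $\mathbb T$, with probability $1-O(1/n)$, every ball of radius $\ell_1$ contains a bounded number of points.

Give each point the radius $r_i=\bar\rho$, or any smaller radius if it has no neighbor within $\ell_1$. Let $\mathcal A=\bigcup_iB_{3r_i}(Y_i)$. Each component of $\mathcal A$ is a union of boundedly many balls of equal radius. Choose a cutoff $\zeta$ supported in $\mathcal A$ and equal to $1$ on each $B_{2r_i}(Y_i)$, with $|\nabla\zeta|\le C/r_i$ on $B_{3r_i}(Y_i)$.

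For $G\in C^1$, define $\tilde G=\zeta\,(G-G(y_*))$ on each component, where $y_*$ is a fixed point of that component. Then $G-\tilde G$ is constant on each $B_{2r_i}(Y_i)$, and on each component
$$|\nabla\tilde G|+|\tilde G|/\bar\rho\le C\sup_{\text{component}}|\nabla G|. \tag{18}$$

We use the Poincaré inequality for a Poisson process $\mathcal P$ with intensity measure $\iota$ (Last & Penrose, 2017, Chapter 18). For square integrable $\Phi$,
$$\operatorname{Var}\Phi(\mathcal P)\le\int E[\Phi(\mathcal P+\delta_x)-\Phi(\mathcal P)]^2\,\iota(dx).$$
Summing over an orthonormal basis extends it to $\Phi$ with values in $L_2(\mathbb T)$.

**Lemma 3.** *Let $e'=u'-K*\Xi'$, with $\Xi'$ extended periodically. Then $E\|e'\|_2^2\ll s^2$. Consequently $\int\nabla G_0\cdot d\mu'=o_P(s)$, and $\|u'\|_2\lesssim s$ with probability tending to one.*

*Proof.* Add a point $x$ with weight $Q=qU$. Denote the new objects by a superscript $+$, and put $w=u^+-u'$. Let $[w]_t$ be $w$ truncated to $[-t,t]$. Both $v^+-[w]_t$ and $v'+[w]_t$ are medians of three monotone functions, so they are admissible. Therefore $\Lambda^+([w]_t)\le0\le\Lambda'([w]_t)$, which gives
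$$\|[w]_t\|_{H^1}^2\le|Q|t .$$
Sobolev's inequality gives $|\{|w|>t\}|\le C(|Q|/t)^3$. It follows that
$$|\{|\nabla w|>a\}|\le\inf_{t>0}\big[|Q|t/a^2+C(|Q|/t)^3\big]\le C(|Q|/a)^{3/2}.$$
Integrating these bounds, for every measurable $\mathcal A\subset\mathbb T$,
$$\|w\|_{5/2}\lesssim|Q|,\qquad\int_{\mathcal A}|\nabla w|\le C|Q|\,|\mathcal A|^{1/3}. \tag{19}$$
In particular $\|e^+-e'\|_{5/2}\lesssim|Q|$ for every configuration. Adding the points one at a time shows that $e'$ is square integrable.

With probability $1-O(1/n)$, Lemma 2 and the localization apply to both configurations, with all $r_i=\bar\rho$ and $|\mathcal A|\lesssim\kappa$. Let $\varphi$ be smooth and periodic with $|\varphi|\le1$, and put $G=K*\varphi$, so that $|\nabla G|\le C$. Both multipliers live where $\nabla G=\nabla\tilde G$. Hence, by (18) and (19),
$$\int(e^+-e')\varphi=(\Lambda^+-\Lambda')(G)=\int(\nabla w\cdot\nabla\tilde G+w\tilde G)-Q\tilde G(x)\lesssim|Q|\kappa^{1/3}.$$
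Interpolating between $L_1$ and $L_{5/2}$ gives $\|e^+-e'\|_2^2\lesssim Q^2\kappa^{1/9}$. The complementary event contributes $\lesssim q^2n^{-1/2}$ to the expectation. The Poincaré inequality now yields $E\|e'-Ee'\|_2^2\ll Nq^2=s^2$.

By stationarity $Ee'$ is constant. Testing with $1$ gives $\int e'=0$, so this constant is zero. Stationarity also gives $E[e_\rho'(0)^2]\ll s^2$, and $\int\nabla G_0\cdot d\mu'$ equals $e_\rho'(0)$ up to the cutoff error. Finally $E\|K*\Xi'\|_2^2\lesssim s^2$, and Markov's inequality bounds $\|u'\|_2$. $\square$

### A.6 The case $d=3$: comparison with the stationary model

All statements in this subsection hold with probability tending to one.

*Step 1: coupling.* The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ (Barbour & Hall, 1984). So the marked sample in $[-2S,2S)^3$ can be taken to coincide with a Poisson process. By (a) and (b), its intensity differs from that of the stationary model by $\lesssim Nh$ per unit volume, in total variation over the marks. We may therefore build the two samples from a common Poisson process and two extra ones of intensity $\lesssim Nh$.

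On this cube, $\Xi-\Xi'$ is centered. Its atoms have size $\lesssim qh$ at common points and $\lesssim q$ at extra points. Put $\Psi=K_\rho*(\Xi-\Xi')$, with both measures restricted to the cube. Its terms have size $\lesssim q/\rho=\rho$, and its variance is $\lesssim q^2Nh=\rho^2$. For $\rho\le r\le C$, we obtain
$$|\Xi-\Xi'|(B_r)\lesssim\rho^2+r^3,\qquad\|\Psi\|_\infty\lesssim\rho,\qquad\|\Psi\|_{H^1(B_r)}^2\lesssim\rho r. \tag{20}$$
The first two bounds follow from Bernstein's inequality, as in Lemma 1. The third follows from them on testing $(1-\Delta)\Psi=\chi_\rho*(\Xi-\Xi')$ with $\Psi$ times a squared cutoff.

Call a common point with no neighbor within $\ell_1$ *strong* if $|U_i'|\ge h^{1/4}$, and *weak* otherwise. Call all remaining points of the two samples *exceptional*.

A ball of radius $r\in[s,2]$ contains $\lesssim1+(h+\sqrt\kappa)Nr^3$ exceptional points. To count those with close neighbors, use finitely many shifted grids of side $C\ell_1$. In each grid, the cells contain two or more points independently, with probability $O(\kappa)$. Since $Ns^3\ge c/h$, the total count is $\ll Nr^3$.

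Localize around the points of both samples, taking $r_i=h^{1/10}\bar\rho$ at weak points and $r_i=\bar\rho$ elsewhere. These radii are at least the radii $\rho_i$ of both problems. Let $\mathcal A_1$ be the part of $\mathcal A$ around strong points, and $\mathcal A_2$ the rest. For $s\le r\le1$,
$$|\mathcal A_1\cap B_r|\lesssim\kappa r^3,\qquad|\mathcal A_2\cap B_r|\ll\kappa r^3. \tag{21}$$

*Step 2: energy of the difference.* Put $w=v-v'$, so that $w-(u-u')\lesssim h$. Let $\eta$ be a cutoff with values in $[0,1]$ that is constant on every $B_{2r_i}(Y_i)$. For a constant $c$, put $F=\eta^2(w-c)$.

For small $\tau>0$, both $v-\tau F$ and $v'+\tau F$ are monotone. On the balls $B_{2r_i}(Y_i)$, they are convex combinations of monotone functions. Outside the closed balls of radius $r_i$, this follows from Lemma 2(iii). Hence
$$\Lambda(F)\le0\le\Lambda'(F). \tag{22}$$

Fix $|y|\le S$. Let $W\le1$ be the supremum of $|w|$ within distance $2(\log n)^2$ of $y$. Consider a ball $B_r$, with $s\le r\le1$, that meets the support of $k$. From a standard cutoff $\eta_0$, form $\eta=\eta_0-\tilde\eta_0$. We can arrange that $\eta=1$ on $B_{2r}$, $\eta=0$ outside $B_{5r}$, and $|\nabla\eta|\le C/r$. With $c=0$, (22) gives
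$$\tfrac12\int\eta^2|\nabla w|^2\le CrW^2+(\Xi-\Xi')(F-F_\rho)+\langle\Psi,F\rangle_{H^1}-\Pi(uF)+\int u'F .$$

By Lemma 2(ii), $|F-F_\rho|\lesssim\rho/r$. So, by (20), the second term on the right is $\lesssim\rho r$. The third is $\lesssim(\rho r)^{1/2}\|F\|_{H^1}$, where $\|F\|_{H^1}^2\le C\int\eta^2|\nabla w|^2+CrW^2$.

For the last two terms, Lemmas 1–3 give
$$\int_{B_{5r}}|u|\,d\Pi\lesssim\int_{B_{6r}}|u|+\ell r^3,\qquad|u|\lesssim W+h+|u'|,\qquad\int_{B_{6r}}|u'|\lesssim r^{3/2}s .$$
These terms are therefore $\lesssim rW(W+s)$. Since $s^2\le\rho$, we conclude that
$$\int_{B_{2r}}|\nabla w|^2\lesssim r(W^2+\rho). \tag{23}$$

*Step 3: little of this energy lies near strong points.* At a strong point $Y_i$, the ratio $\vartheta=R(\{Y_i\})/R'(\{Y_i\})$ satisfies $\vartheta-1\lesssim h^{3/4}$. Put $I(t)=\int_{B_t(Y_i)}|\nabla w|^2$.

For $3\bar\rho\le t\le\ell_1/4$, take a radial cutoff $\eta$ between $B_t(Y_i)$ and $B_{2t}(Y_i)$. Let $c$ be the mean of $w$ on the annulus between them. By (22), $\Lambda(F)-\vartheta\Lambda'(F)\le0$, and the atoms cancel exactly in this combination. Using Lemma 2 and $t\le h$,
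$$\int\nabla w\cdot\nabla F\le(\vartheta-1)\int\nabla v'\cdot\nabla F+\vartheta\int u'F\lesssim h^{3/4}t^{3/2}\|\nabla F\|_2 .$$
The Poincaré inequality on the annulus gives
$$I(t)\le C_0[I(2t)-I(t)]+C(\log n)^Ch^{3/2}t^3,$$
where $C_0$ is an absolute constant. Add $C_0I(t)$ to both sides and iterate. For some $\gamma>0$ and any power of two $L$ with $L\bar\rho\ll\ell_1$,
$$I(3\bar\rho)\lesssim L^{-\gamma}I(3L\bar\rho)+L^3h^{3/2}\rho^3 .$$

Choose such an $L$ with $1\ll L$ and $L^3h^{1/2}\ll1$. Sum over the $\lesssim Nr^3$ strong points whose balls meet $B_r$. Their enlarged balls are disjoint and lie in $B_{2r}$. By (23) and $h\kappa=\rho$,
$$\int_{\mathcal A_1\cap B_r}|\nabla w|^2\ll r(W^2+\rho). \tag{24}$$

*Step 4: conclusion.* Apply the Cauchy–Schwarz inequality on $\mathcal A_1$ and $\mathcal A_2$ separately. By (21), (23), (24) and $\rho\kappa=s^2$,
$$\int_{\mathcal A\cap B_r}|\nabla w|\ll r^2(W+s),\qquad s\le r\le1 .$$
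For $r<s$, Lemma 2(ii) bounds the same integral by $\lesssim\rho^3+\kappa r^3$. These small scales contribute $\lesssim\rho+\kappa s\ll s$ to $\int_{\mathcal A}k|\nabla w|$. Summing over all dyadic shells gives $\int_{\mathcal A}k|\nabla w|\ll W+s$.

For $G=G_y$, (18) gives $|\nabla\tilde G|\lesssim k1_{\mathcal A}$ and $|\tilde G|\lesssim\rho k$. Moreover,
$$\int\nabla G\cdot d(\mu-\mu')=\int\nabla w\cdot\nabla\tilde G-(\Xi-\Xi')(\tilde G)+\Pi(u\tilde G)-\int u'\tilde G .$$
By (15) and (20), the last three terms are $\lesssim\rho$. Therefore
$$\int\nabla G_y\cdot d(\mu-\mu')\ll W+s. \tag{25}$$

Subtract the two versions of (16), and use (20) and (25). For some $\gamma>0$,
$$|w(y)|\le C(\log n)^Cs+n^{-\gamma}W .$$
Iterate this a bounded number of times, starting from $B_S(0)$ and reducing the radius by $2(\log n)^2$ each time. This gives $|w|\lesssim s$ on $B_{S/2}(0)$. At $y=0$, the left side of (25) is then $\ll s$. Together with Lemma 3, this proves (17), and hence Proposition 2. $\square$

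## References

Anzellotti, G., Giaquinta, M., 1988. Convex functionals and partial regularity. Arch. Rational Mech. Anal. **102**, 243–272.

Barbour, A. D., Hall, P., 1984. On the rate of Poisson convergence. Math. Proc. Cambridge Philos. Soc. **95**, 473–480.

Bénilan, P., Boccardo, L., Gallouët, T., Gariepy, R., Pierre, M., Vázquez, J. L., 1995. An $L^1$-theory of existence and uniqueness of solutions of nonlinear elliptic equations. Ann. Scuola Norm. Sup. Pisa **22**, 241–273.

Beran, R., Dümbgen, L., 2010. Least squares and shrinkage estimation under bimonotonicity constraints. Stat. Comput. **20**, 177–189.

Deng, H., Han, Q., Zhang, C.-H., 2021. Confidence intervals for multiple isotonic regression and other monotone models. Ann. Statist. **49**, 2021–2052.

Gloria, A., Otto, F., 2011. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. Ann. Probab. **39**, 779–856.

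Green, A., Balakrishnan, S., Tibshirani, R. J., 2021. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529.

Han, Q., Wang, T., Chatterjee, S., Samworth, R. J., 2019. Isotonic regression in general dimensions. Ann. Statist. **47**, 2440–2471.

Han, Q., Zhang, C.-H., 2020. Limit distribution theory for block estimators in multiple isotonic regression. Ann. Statist. **48**, 3251–3282.

Last, G., Penrose, M., 2017. Lectures on the Poisson Process. Cambridge University Press.

Lebesgue, H., 1907. Sur le problème de Dirichlet. Rend. Circ. Mat. Palermo **24**, 371–402.

Mammen, E., Thomas-Agnan, C., 1999. Smoothing splines and shape restrictions. Scand. J. Statist. **26**, 239–252.

Pal, J. K., Banerjee, M., 2008. Estimation of smooth regression functions in monotone response models. J. Statist. Plann. Inference **138**, 3125–3143.

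Pal, J. K., Woodroofe, M., 2007. Large sample properties of shape restricted regression estimators with smoothness adjustments. Statist. Sinica **17**, 1601–1616.

Stone, C. J., 1980. Optimal rates of convergence for nonparametric estimators. Ann. Statist. **8**, 1348–1360.

Stone, C. J., 1982. Optimal global rates of convergence for nonparametric regression. Ann. Statist. **10**, 1040–1053.

Tantiyaswasdikul, C., Woodroofe, M., 1994. Isotonic smoothing splines under sequential designs. J. Statist. Plann. Inference **38**, 75–87.

Westling, T., van der Laan, M. J., Carone, M., 2020. Correcting an estimator of a multivariate monotone function with isotonic regression. Electron. J. Stat. **14**, 3032–3069.

Widman, K.-O., 1971. Hölder continuity of solutions of elliptic systems. Manuscripta Math. **5**, 299–308.
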